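# Within-cluster Resampling for High-dimensional Longitudinal Data Can Require Exponentially Many Resamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Within-cluster resampling (WCR) protects a marginal regression against informative cluster size (ICS) by fitting the model $K$ times, each time to one observation per cluster. In high dimensions the fits are averaged and thresholded. We ask how accurate this scheme can be when the fit is arbitrary. Consider $n$ clusters of $m$ independent observations from an $s$-sparse Gaussian linear model, with an unknown well-conditioned design covariance and $p\ge(nm)^3$ covariates. For $\log K\le\min(\sqrt s,n/s)$, we show that the minimax squared error over all fits and all deterministic thresholds is, up to powers of $\log p$,
$$\frac sn\Big(\frac1m+\frac1K+\frac{s}{n\log 2K}\Big).$$
About $m$ resamples recover the accuracy of the pooled data when $m\le n/s$. When $1\le ms/n\le\min(\sqrt s,n/s)$, the *logarithm* of the number needed is $ms/n$, again up to powers of $\log p$. For sufficiently large clusters, even exhaustive resampling fails. The upper bound extends to smooth links, sub-Gaussian data, dependent observations and ICS, under a moment condition on the cluster scores. The fit that attains it is not computationally efficient.

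## 1 Introduction

Longitudinal studies record several correlated observations on each subject, and the number of observations is often related to the outcome. Under such informative cluster size (ICS), the generalized estimating equations of Liang and Zeger (1986) overweight large clusters. Hoffman, Sen and Weinberg (2001) removed this bias by within-cluster resampling (WCR). One observation is drawn from every cluster, the model is fitted to these independent data, and $K$ such fits are averaged. Follmann, Proschan and Leifer (2003) showed that a wide range of estimators can serve as the fit.

In fixed dimension, little is lost by looking at one observation per cluster at a time. Exhaustive WCR is asymptotically equivalent to weighting the pooled data by inverse cluster size (Williamson, Datta and Satten, 2003), and a finite $K$ only adds a Monte Carlo variance proportional to $1/K$.

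Ma, Wang and Jiang (2025) brought WCR to sparse high-dimensional models. They maximize a penalized quasi-likelihood on each resample and combine the fits by $\ell_1$-penalized mean regression, which amounts to soft thresholding their average. They argue informally that aggregation finds signals that single fits miss. However, their rate for the aggregate is the same as for one resample, and it involves neither $K$ nor the cluster sizes. This leaves open how much of the information in the repeated measurements can be recovered, and with how many resamples.

The closest results concern averaging over $K$ disjoint samples of size $n$. Lee et al. (2017) and Battey et al. (2018) average and threshold debiased lasso fits, and obtain squared error $s/(nK)+s^3/n^2$ up to logarithms. Braverman et al. (2016) prove lower bounds when each fit is limited to a given number of bits. In WCR the fits are real vectors, and the resamples reuse a fixed data set arbitrarily often, so these results do not settle the question.

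In this study, we bound the risk of WCR over all possible fits. There are three findings.

(i) *Aggregation can help.* For smooth links and sub-Gaussian data, with ICS and within-cluster dependence allowed, we construct a fit whose aggregate improves on a single resample according to the variability of the cluster scores (Theorem 1).

(ii) *Beyond a factor $n/s$, the gain is only logarithmic in $K$.* In the Gaussian linear model with clusters of size $m$ and $p\ge(nm)^3$, no fit does better than ours when $\log K\le\min(\sqrt s,n/s)$, up to powers of $\log p$. The number of resamples needed for the pooled rate therefore changes from linear to exponential near $m=n/s$ (Theorems 2 and 3).

(iii) *Sparse fits give no gain in the worst case.* If each fit selects at most $k$ variables and $Kks\le p^{1-\epsilon}$, the aggregate is no better in rate than one resample (Theorem 4).

The proofs use several known ideas. The fit starts from the one-step correction of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Its correction matrix is learned by an approachability argument (Blackwell, 1956); related sequential constructions appear in Deshpande et al. (2018) and Haghtalab, Jordan and Zhao (2023). The lower bound builds on the confounded designs of Cai and Guo (2017) and on bias–variance inequalities of the kind studied by Derumigny and Schmidt-Hieber (2023). Unbiased estimation of approximating polynomials, and the dual method of moment matching, are taken from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The new point is that a WCR average obeys two variance constraints at once, one at sample size $n$ and one at sample size $nm$.

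Section 2 describes the model and the procedure, and Section 3 states the conditions and theorems. Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

Throughout, $2\le s\le n\le p$, $n$ is sufficiently large, and $\delta=s/n$. For a vector $a$, $\|a\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in absolute value. For a matrix, $\|\cdot\|_2$ is the spectral norm. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Positive constants $c,C$ depend at most on the constant $L$ of Section 3. We write $x\lessapprox y$ if $x\le C(\log p)^Cy$, and $x\approx y$ if also $y\lessapprox x$.

## 2 Methodology

### 2.1 Problem formulation

We observe $n$ independent and identically distributed clusters. Cluster $i$ has a random size $M_i\ge1$ and members $Z_{ij}=(X_{ij},Y_{ij})\in\mathbb R^p\times\mathbb R$. The members may depend on one another and on $M_i$.

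A *resample* is $(Z_{1z_1},\dots,Z_{nz_n})$, where, given the data, the $z_i$ are independent and uniform on $\{1,\dots,M_i\}$. It is an i.i.d. sample from the law of the typical member $Z=(X,Y)=Z_{1z_1}$. The marginal model is
$$E(Y\mid X)=\mu(X^T\beta^*).\tag{1}$$
Define the score, the cluster score and the information matrix by
$$\psi(Z,\beta)=X\{Y-\mu(X^T\beta)\},\quad S_i=\frac1{M_i}\sum_{j=1}^{M_i}\psi(Z_{ij},\beta^*),\quad H(\beta)=E\{\mu'(X^T\beta)XX^T\}.$$
Then $ES_i=0$, whether or not the cluster size is informative.

A *fit* is any square-integrable function $T$ of one resample with values in $\mathbb R^p$. Let $\bar T$ be its average over $K$ resamples drawn independently given the data. For $K=\infty$, let $\bar T=E(T\mid\text{data})$. A *WCR estimator* is $\hat\beta_d=t_d(\bar T_d)$, $d=1,\dots,p$, where the $t_d$ are deterministic rules with thresholds $\tau_d\ge0$ such that
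$$t_d(x)=0\ \text{ for }|x|\le\tau_d,\qquad |t_d(x)-x|\le\tau_d\ \text{ for all }x.\tag{2}$$
This covers plain averaging and soft, hard and SCAD thresholding. In particular, it covers the estimator of Ma, Wang and Jiang (2025), with any tuning carried out within a resample.

### 2.2 A fit designed for averaging

Our fit first reduces the bias by a one-step correction. To go further, it must identify coordinates that are too weak to be seen in one resample. For this we use
$$\varphi(t_0;x_1,\dots,x_k)=1-2\,\mathrm{Re}\int_0^1(1-u)e^{\mathrm iut_0}\prod_{i=1}^k(1+\mathrm iux_i)\,du.$$
When $\sum x_i^2$ is small, $\varphi$ acts as a smooth indicator that $t_0+\sum x_i$ is far from zero. It is also affine in each $x_i$, so averaging over resamples replaces each $x_i$ by its cluster mean. The average can thus screen with the precision of the pooled data, although each single fit has an exponentially large variance.

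Let $J=\lceil3\log p\rceil$. Fix disjoint folds $I_1,\dots,I_{2J+5}$ of $n_0=\lfloor n/(2J+5)\rfloor$ clusters each, the same for all resamples. If $n_0=0$, take $T=0$. Write $Z_i=(X_i,Y_i)$ for the member drawn from cluster $i$, and $\mathbb P_j$ for the average over $i\in I_j$.

Let $\mathcal B$ be a $1/p$-net of the $s$-sparse vectors in the unit ball. Let $\mathcal N$ be the union of $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $2s$. Both can be chosen with log-cardinality at most $Cs\log p$. With $\nu$ as in Condition (A3) below, put
$$\lambda=c\sqrt\delta,\qquad \eta^2=\frac{(\log p)^{C_1}}n\Big\{\min(\nu,1)+\delta+\frac1s+\frac1{\log2K}\Big\}.\tag{3}$$
Here $c$ is small, and $C_0,C_1$ denote large constants.

**Algorithm 1** (the fit on one resample).

*Step 1: Pilot.* Let $\tilde\beta$ minimize $\|\mathbb P_1\psi(Z,\beta)\|_{(2s)}$ over $\beta\in\mathcal B$.

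*Step 2: Approximate inverse.* Visit $i\in I_2$ in order. Let $\pi_i$ be the distribution on $\mathcal N\times\mathcal N$ proportional to $\exp\{\lambda\sum_{l\in I_2,\,l<i}g_l(a,a')\}$, and let $W_i=\sum\pi_i(a,a')\,aa'^T$. Choose an orthogonal matrix $O_i$ with $W_i^TO_i=(W_i^TW_i)^{1/2}$. Set
$$\Theta_i=LO_i,\qquad g_i(a,a')=a^T\{I-\Theta_i\,\mu'(X_i^T\tilde\beta)X_iX_i^T\}a'.$$
Let $\Theta$ be the average of the $\Theta_i$.

*Step 3: First correction.* Put $w(Z)=\Theta\psi(Z,\tilde\beta)$ and $\hat b=\tilde\beta+\mathbb P_3w$. If $K\le p^{C_0}$, return $T=\hat b$.

*Step 4: Screening.* Set
$$\beta'_d=\hat b_d\prod_{j=4}^{J+3}\varphi\Big(\frac{\tilde\beta_d}\eta;\ \Big(\frac{w_d(Z_i)}{n_0\eta}\Big)_{i\in I_j}\Big).$$
Construct $\beta''$ in the same way, using folds $J+4,\dots,2J+4$ in place of $3,\dots,J+3$.

*Step 5: Second correction.* With $h'=\beta'-\tilde\beta$ and $h''=\beta''-\tilde\beta$, return
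$$T=\beta'+\Theta\,\mathbb P_{2J+5}\Big[X\Big\{Y-\mu(X^T\tilde\beta)-\mu'(X^T\tilde\beta)X^Th'-\tfrac12\mu''(X^T\tilde\beta)(X^Th')(X^Th'')\Big\}\Big].$$

## 3 Theoretical properties

The upper bound uses the following conditions, for a constant $L\ge1$.

**(A1)** Model (1) holds with $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le1$. The first three derivatives of $\mu$ are bounded in absolute value by $L$.

**(A2)** $\|a^TX\|_{\psi_2}\le L\|a\|_2$ for all $a$, and $\|Y-\mu(X^T\beta^*)\|_{\psi_2}\le L$. Moreover, $\lambda_{\min}\{H(\beta)\}\ge1/L$ whenever $\|\beta\|_2\le1$.

**(A3)** There is a positive semidefinite matrix $V$ such that $\|a^TS_1\|_{\psi_1}^2\le a^TVa$ for all $a$. Its largest eigenvalue is at most $\nu$, and the mean of its $s$ largest eigenvalues is at most $\rho$.

Conditions (A1) and (A2) concern only the typical member. They cover linear and logistic models, and they impose no sparsity on $H^{-1}$ and no minimal signal strength. Condition (A3) measures how much a whole cluster adds to one member. Given (A2), it always holds with $\rho,\nu\le C$. For $m$ i.i.d. members it holds with $\rho,\nu\le C/m$, by Bernstein's inequality.

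**Theorem 1.** *Assume (A1)–(A3) and let $1\le K\le\infty$. Algorithm 1, followed by averaging and soft thresholding at a common level depending only on $(n,p,s,K,\rho,\nu,L)$, satisfies*
$$E\|\hat\beta-\beta^*\|_2^2\lessapprox\delta\Big(\rho+\frac1K\Big)+\delta^2\Big(\frac1{\log2K}+\frac1s+\delta+\nu\Big).$$

A single resample has rate $\delta$ up to logarithms, so the first term is the gain that fixed-dimensional theory would predict. We next show that the slowly decaying term $\delta^2/\log 2K$ is unavoidable.

Let $\mathcal G_m$ be the following model. Every cluster has $m$ i.i.d. members, and $Y=X^T\beta^*+\varepsilon$ with independent $X\sim N(0,\Sigma)$ and $\varepsilon\sim N(0,\sigma^2)$. The unknown parameters satisfy
$$\tfrac12I\preceq\Sigma\preceq2I,\qquad\sigma\le1,\qquad\|\beta^*\|_0\le s,\qquad\|\beta^*\|_2\le1.$$
A lower bound for $\mathcal G_m$ also holds for every ICS model that contains it. Let
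$$R^*(K)=\inf_{T,\,t_1,\dots,t_p}\ \sup_{\mathcal G_m}E\|\hat\beta-\beta^*\|_2^2.$$
The benchmark is the minimax risk of the pooled data, which is $\delta/m$ up to a logarithm (Raskutti, Wainwright and Yu, 2011).

**Theorem 2.** *Assume $p\ge(nm)^3$, let $1\le K\le\infty$, and put $B=\log p+\log\min(K,m^n)$. Then*
$$R^*(K)\ge c\,\delta\Big(\frac1m+\frac1K\Big)+\frac c{(\log p)^5}\,\frac{\delta^2}B\,\min\Big\{1,\ \frac s{B^2},\ \frac1{\delta B}\Big\}.$$

Theorem 2 places no restriction on the sparsity, numerical precision or running time of the fit. Combining the two bounds gives our main result.

**Theorem 3.** *Assume $p\ge(nm)^3$.*

*(i) If $\log K\le\min(\sqrt s,n/s)$, then*
$$R^*(K)\approx\frac sn\Big(\frac1m+\frac1K+\frac s{n\log2K}\Big).$$

*(ii) Suppose $ms/n\le\min(\sqrt s,n/s)$. Then $K=\lceil\max(m,e^{ms/n})\rceil$ gives $R^*(K)\lessapprox s/(nm)$. Conversely, $R^*(K)\lessapprox s/(nm)$ forces $K\gtrapprox m$ and $\log2K\gtrapprox ms/n$.*

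*(iii) For every $K$, including $K=\infty$, $R^*(K)\gtrapprox s^3/n^5$.*

By part (iii), no WCR estimator attains the pooled rate once $m$ exceeds $n^4/s^2$ by a large enough power of $\log p$. In this regime, no choice of fit can restore the classical equivalence between resampling and weighting.

The fit in Algorithm 1 is dense. The last theorem shows what happens when variables are selected within each resample.

**Theorem 4.** *Let $0<\epsilon<1$ and $s\log p\le n$. Suppose that $\|T\|_0\le k$ always and that $Kks\le p^{1-\epsilon}$. For every $m$, there is a law in $\mathcal G_m$ with $s$ coefficients equal to $(\epsilon/4)\sqrt{\log p/n}$ under which the expected proportion of true variables selected by at least one of the $K$ fits is at most $2p^{-\epsilon/2}$. Under this law,*
$$E\|\hat\beta-\beta^*\|_2^2\ge(1-2p^{-\epsilon/2})\,\frac{\epsilon^2s\log p}{16n}.$$

When $\log p=n^\alpha$, as in Ma, Wang and Jiang (2025), this applies to fits with at most $n$ variables for every polynomial $K$. It does not rule out gains in constants, or gains when all signals are strong.

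## 4 Examples

**Example 1** (informative cluster size). Let $Y_{ij}=U_iX_{ij}^T\beta+\epsilon_{ij}$, where $\|\beta\|_2\le1$, $M_i\ge m$, and $U_i\in[0,1]$ is a function of $M_i$. The $X_{ij}$ are i.i.d. $N(0,\Sigma)$ with well-conditioned $\Sigma$, independent of the sizes and errors. Given $M_i$, the errors are standard normal with arbitrary dependence. This is the form of the first simulation design of Ma, Wang and Jiang (2025).

Here $\beta^*=(EU_1)\beta$ and $E(S_i\mid M_i)=(U_i-EU_i)\Sigma\beta$. Condition (A3) holds with $V=C(I/m+\Sigma\beta\beta^T\Sigma)$. With $K=m$, Theorem 1 gives risk $\lessapprox\delta(1/m+1/s+\delta)$. Aggregation thus gains the full factor $m$, up to logarithms, whenever $m\le\min(s,n/s)$.

**Example 2** (the transition). In $\mathcal G_m$, let $s=n^{2/3}$ and $p=n^5$. If $m=n^{1/3}$, then $m$ resamples attain the pooled rate up to logarithms. If $m=n^{1/2}$, the number that is necessary and sufficient is $\exp(n^{1/6+o(1)})$.

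## 5 Discussion

We have determined the risk of averaging and thresholding within-cluster fits, up to logarithms, in the Gaussian model and range of Theorem 3(i). Aggregation recovers a factor $\min(m,n/s)$ with few resamples, and a further factor $F$ costs about $e^F$ of them. Estimators that work directly with the pooled, weighted data are not subject to this lower bound.

Several questions remain open. Our bounds do not match when $\log K$ exceeds $\min(\sqrt s,n/s)$, and the powers of $\log p$ are not optimized. The lower bound does not cover thresholds chosen from the pooled data or aggregators outside (2). Algorithm 1 needs its tuning quantities to be known and takes time $p^{O(s)}$, and we do not know whether a polynomial-time fit attains the same risk.

## Appendix

### A.1 Lemmas for the upper bound

Put $q=2+\lceil\log p\rceil$.

**Lemma 1.** *(i) If $\xi_1,\dots,\xi_{n_0}$ are independent centered vectors with $\|\xi_{id}\|_{L^q}\le\sigma_d$, then*
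$$\Big\|\,\|n_0^{-1}\textstyle\sum_i\xi_i\|_{(s)}\Big\|_{L^q}\lessapprox n^{-1/2}\|\sigma\|_{(s)}.$$

*(ii) If $\bar T-\beta^*=e_1+e_2$ with $\big\|\|e_1\|_{(s)}\big\|_{L^q}\le r$, then soft thresholding at $\tau=3r/\sqrt s$ has risk at most $Cr^2+2E\|e_2\|_2^2$.*

*Proof.* (i) Symmetrization and Khintchine's inequality give
$$\Big\|\sum_i\xi_{id}\Big\|_{L^q}\le2\sqrt q\Big(\sum_i\|\xi_{id}\|_{L^q}^2\Big)^{1/2}.\tag{4}$$
Now use $\|x\|_{(s)}\le\|\sigma\|_{(s)}\max_d|x_d|/\sigma_d$ and $p^{1/q}\le e$.

(ii) Soft thresholding is 1-Lipschitz, so it suffices to treat $e_2=0$. The loss is then at most
$$2s\tau^2+2\|e_1\|_{(s)}^2+\sum_de_{1d}^2\,I(|e_{1d}|>\tau).$$
If $\|e_1\|_{(s)}\le3r$, fewer than $s$ entries exceed $\tau$, and the last sum is at most $9r^2$. Otherwise it is at most $p\|e_1\|_{(s)}^2$, and this event contributes at most $pr^23^{2-q}\le r^2$ to the risk. ∎

Write $h=\beta^*-\tilde\beta$ and $\tilde H=H(\tilde\beta)$. Always $\|h\|_2\le2$ and $\|\Theta\|_2\le L$.

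**Lemma 2.** *For any fixed $A$, there is an event $\mathcal A$, determined by the members drawn in folds 1 and 2, such that $P(\mathcal A^c)\le p^{-As}$ and, on $\mathcal A$,*
$$\|h\|_2\lessapprox\sqrt\delta,\qquad\|(I-\Theta\tilde H)a\|_{(s)}\lessapprox\sqrt\delta\,\|a\|_2\quad\text{for all $2s$-sparse }a.\tag{5}$$
*The implied constants depend on $A$.*

*Proof.* For $a\in\mathcal N$ and $\beta\in\mathcal B$, we have $\|a^T\psi(Z,\beta)\|_{\psi_1}\le C$. Bernstein's inequality and a union bound give
$$\max_{\beta\in\mathcal B}\|(\mathbb P_1-E)\psi(Z,\beta)\|_{(2s)}\lessapprox\sqrt\delta$$
with probability at least $1-p^{-As}/3$. By (A1) and (A2),
$$(\beta^*-\beta)^TE\psi(Z,\beta)\ge\|\beta^*-\beta\|_2^2/L,\qquad\|E\psi(Z,\beta)\|_2\le C\|\beta^*-\beta\|_2.$$
Since $h$ is $2s$-sparse, comparing $\tilde\beta$ with the point of $\mathcal B$ nearest to $\beta^*$ proves the first bound.

For the second, condition on fold 1. Given the past, $g_i(a,a')$ has mean $\bar g_i(a,a')=a^T(I-\Theta_i\tilde H)a'$, which is bounded by $C$. Also $g_i-\bar g_i$ has conditional $\psi_1$-norm at most $C$. The choice of $O_i$ gives
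$$\sum\pi_i\bar g_i=\operatorname{tr}W_i-L\operatorname{tr}\{(W_i^TW_i)^{1/2}\tilde H\}\le\operatorname{tr}W_i-\operatorname{tr}(W_i^TW_i)^{1/2}\le0.$$
As $\lambda\le c$, it follows that
$$E\Big(\sum\pi_ie^{\lambda g_i}\,\Big|\,\text{past}\Big)\le e^{C\lambda^2}\sum\pi_i(1+\lambda\bar g_i+C\lambda^2)\le e^{C'\lambda^2}.$$
Iterating gives $E\sum_{a,a'}\exp(\lambda\sum_ig_i)\le|\mathcal N|^2e^{C\lambda^2n_0}$. The same bound holds with $\bar g_i-g_i$ in place of $g_i$, because these are sub-exponential martingale differences. By Markov's inequality, with probability at least $1-2p^{-As}/3$,
$$\max_{a,a'\in\mathcal N}a^T(I-\Theta\tilde H)a'\le\frac{C(A+1)s\log p}{\lambda n_0}+C\lambda\lessapprox\sqrt\delta.$$
The supremum over $2s$-sparse unit vectors is at most twice this maximum. ∎

**Lemma 3.** *Let $\sum x_i^2\le1/J$ and $t=t_0+\sum x_i$. Then $\varphi=\varphi(t_0;x)$ satisfies $|\varphi|\le1+2/J$ and $|1-\varphi|\le C/|t|$. If $|t|\le2$, then $|\varphi|\le1/2$.*

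*Proof.* Put $F(u)=\prod_i(1+\mathrm iux_i)e^{-\mathrm iux_i}$, so that
$$1-\varphi=2\,\mathrm{Re}\int_0^1(1-u)e^{\mathrm iut}F(u)\,du.$$
On $[0,1]$ we have $|F|\le e^{1/(2J)}$ and $F'/F=\sum ux_i^2/(1+\mathrm iux_i)$. Thus $|F'|\le2/J$ and $|F-1|\le2/J$. Integration by parts gives $|1-\varphi|\le C/|t|$. Moreover, $1-\varphi$ is within $2/J$ of $2(1-\cos t)/t^2$, which lies in $[0,1]$ and is at least $1-t^2/12$. The other claims follow because $J\ge12$. ∎

### A.2 Proof of Theorem 1

If $n_0=0$, then $n\lessapprox1$ and the claim is trivial. Otherwise we verify the hypothesis of Lemma 1(ii) with $E\|e_2\|_2^2\le Cp^{-2}$, which is negligible because $p^{-2}\le\delta^2/s$. We use two facts.

* A cluster mean is a conditional expectation of a function of the typical member. It therefore has the same mean and no larger $L^q$- or $\psi_1$-norm.
* If a matrix has spectral norm at most $L$ and rows $\theta_d^T$, then the sum of $\theta_d^TV\theta_d$ over any $s$ rows is at most $L^2s\rho$, by Ky Fan's principle.

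Let $b=\tilde\beta+E\{w(Z)\mid\tilde\beta,\Theta\}$. By Taylor expansion, $b-\beta^*$ equals $-(I-\Theta\tilde H)h$ plus a vector of Euclidean norm at most $C\|h\|_2^2$. Hence
$$\|b-\beta^*\|_{(s)}\lessapprox\delta\quad\text{on }\mathcal A.\tag{6}$$

**Case 1: $K\le p^{C_0}$.** Here $1/\log2K\gtrapprox1$, so it suffices to obtain $r^2\lessapprox\delta(\rho+1/K)+\delta^2$. Write
$$T-\beta^*=\Theta\mathbb P_3\psi(Z,\beta^*)+(b-\beta^*)+\Theta(\mathbb P_3-E)\{\psi(Z,\tilde\beta)-\psi(Z,\beta^*)\},$$
where $E$ holds $\tilde\beta$ fixed. On $\mathcal A$, the last two terms have $\|\cdot\|_{(s)}$-norm $\lessapprox\delta$ in $L^q$, by (5), (6) and Lemma 1(i). Their part on $\mathcal A^c$ has mean squared norm at most $Cp^{1-As}$ and goes into $e_2$. Both bounds survive averaging over resamples.

For the first term, condition on the data and all draws in folds 1 and 2. This fixes the matrices $\Theta^{(k)}$ and their average $\bar\Theta$, whose rows we call $\bar\theta_d^T$. The averaged term is the mean over $i\in I_3$ of the independent centered vectors
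$$\xi_i=\bar\Theta S_i+\frac1K\sum_{k=1}^K\Theta^{(k)}\{\psi(Z_{iz_i^{(k)}},\beta^*)-S_i\}.$$
By (A3), and by (4) applied conditionally on cluster $i$, we have $\|\xi_{id}\|_{L^q}^2\lessapprox\bar\theta_d^TV\bar\theta_d+1/K$. Lemma 1(i) completes this case.

**Case 2: $K>p^{C_0}$.** The exponents written $p^C$ below do not depend on $A$, $C_0$ or $C_1$. We choose $A$ and $C_0$ first, and then $C_1$.

*Monte Carlo error.* Condition on $(\tilde\beta,\Theta)$ and put $x_i=w_d(Z_i)/(n_0\eta)$. For $0\le u\le1$,
$$E\Big|\prod_{i\in I_j}(1+\mathrm iux_i)\Big|^2\le(1+Ex_i^2)^{n_0}\le e^{C/(n_0\eta^2)}.$$
The folds are independent, so (3) gives
$$E(\|T\|_2^2\mid\tilde\beta,\Theta)\le p^C\big(4e^{C/(n_0\eta^2)}\big)^{2J}\le p^{C'}\min(\sqrt K,e^s).\tag{7}$$
Therefore $E\|\bar T-E(T\mid\text{data})\|_2^2\le E\|T\|_2^2/K\le p^{-2}$.

Let $U$ be the conditional expectation of $T$ given the data and the draws in folds 1 and 2. Given $(\tilde\beta,\Theta)$, the fit is a linear combination of products of functions of distinct clusters. Hence $U$ is obtained from Steps 3–5 by replacing every such function by its cluster mean. From now on $\beta'$, $\beta''$ and $\mathbb P_j$ denote these pooled versions, and $\bar w_i$ is the mean of $w$ over cluster $i$.

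*Exceptional events.* On $\mathcal A$, conditionally on $(\tilde\beta,\Theta)$, we have $\|\bar w_{id}\|_{\psi_1}^2\lessapprox\min(\nu,1)+\delta$. Let $\mathcal E$ be the event that, for all $d$ and all $3\le j\le2J+4$,
$$|\tilde\beta_d+\mathbb P_jw_d-b_d|\le\eta,\qquad\sum_{i\in I_j}\frac{\bar w_{id}^2}{(n_0\eta)^2}\le\frac1J.$$
For large $C_1$, Bernstein's inequality and a union bound show that, on $\mathcal A$, the event $\mathcal E^c$ has conditional probability at most $p^{-A}$.

On $\mathcal A$, the variables $\bar x_i=\bar w_{id}/(n_0\eta)$ also satisfy $n_0\|\bar x_i\|_{\psi_1}^2\le1$. Thus $E|\prod_i(1+\mathrm iu\bar x_i)|^4\le\{E(1+\bar x_i^2)^2\}^{n_0}\le C$, and so $E(\|U\|_2^4\mid\tilde\beta,\Theta)\le p^C$. Using Cauchy–Schwarz on $\mathcal A\cap\mathcal E^c$ and (7) on $\mathcal A^c$,
$$E\{\|U-\beta^*\|_2^2\,I((\mathcal A\cap\mathcal E)^c)\}\le p^{C-A/2}+p^{C-As}e^s\le p^{-2}.$$
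We may therefore take $e_1=E\{(U-\beta^*)I(\mathcal A\cap\mathcal E)\mid\text{data}\}$. By Jensen's inequality, it remains to bound $U-\beta^*$ on $\mathcal A\cap\mathcal E$.

*Screening.* On this event, Lemma 3 shows that the product $\Pi_d$ in Step 4 satisfies $|\Pi_d|\le e^2$. If $|b_d|\ge2\eta$, telescoping the product gives $|1-\Pi_d|\le CJ\eta/|b_d|$. Hence $|\beta_d'-b_d|\le CJ\eta$ for every $d$. If $|b_d|\le\eta$, then $|\beta'_d|\le2\eta2^{-J}\le2\eta p^{-2}$.

By (3) and (6), $\|b-\beta^*\|_{(s)}\le\sqrt s\,\eta$. So at most $2s$ coordinates have $\beta_d^*\ne0$ or $|b_d|>\eta$. It follows that $e'=\beta'-\beta^*$ is the sum of a $2s$-sparse vector of norm $\lessapprox\sqrt s\,\eta$ and a vector of norm at most $\eta/p$. The same holds for $e''=\beta''-\beta^*$. Note that $\delta\le\sqrt s\,\eta\lessapprox\sqrt\delta$.

*Second correction.* Since $h'=h+e'$ and $h''=h+e''$, Taylor's theorem shows that the braces in Step 5 equal $Y-\mu(X^T\beta^*)-\mu'(X^T\tilde\beta)X^Te'+Q(X)$, where
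$$|Q(X)|\le C\{|X^Th|^3+|X^Th|(|X^Te'|+|X^Te''|)+|X^Te'||X^Te''|\}.$$
Condition on all folds except the last. Then $\|Q(X)\|_{L^{2q}}\lessapprox\sqrt{\delta s}\,\eta$, and
$$\begin{aligned}U-\beta^*={}&\Theta\mathbb P_{2J+5}\psi(Z,\beta^*)+(I-\Theta\tilde H)e'+\Theta E\{XQ(X)\}\\&+\Theta(\mathbb P_{2J+5}-E)\big[X\{Q(X)-\mu'(X^T\tilde\beta)X^Te'\}\big].\end{aligned}$$
We bound each $\|\cdot\|_{(s)}$-norm in $L^q$. The first term is $\lessapprox\sqrt{\delta\rho}$ by (A3) and Lemma 1(i). The other three are $\lessapprox\sqrt{\delta s}\,\eta$, by (5), by $\|E(XQ)\|_2\le C\|Q\|_{L^2}$, and by Lemma 1(i), respectively. Thus $r^2\lessapprox\delta\rho+\delta^2n\eta^2$, and (3) finishes the proof. ∎

### A.3 Lemmas for the lower bound

Let $E_0$ denote expectation when $(X,Y)\sim N(0,I_{p+1})$, which is a law in $\mathcal G_m$. For a complex symmetric matrix $\Omega$ with $\|\Omega\|_2\le1/4$, put
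$$\mathcal L_\Omega=\prod_{i=1}^n\det(I+\Omega)^{-1/2}\exp\big[\tfrac12Z_i^T\{I-(I+\Omega)^{-1}\}Z_i\big].$$
For real $\Omega$, this is the likelihood ratio of $n$ observations from $N(0,I+\Omega)$.

**Lemma 4.** *Let $F$ be a vector statistic with $E_0\|F\|_2^2<\infty$. Then $E_0(F\mathcal L_\Omega)$ is holomorphic in $\Omega$. If $(v,\Omega)$ is random, with $v$ real and $\|v\|_2\le1$, and $(v',\Omega')$ is an independent copy, then*
$$|E_{v,\Omega}E_0(v^TF\mathcal L_\Omega)|^2\le E_0\|F\|_2^2\cdot E|\det(I-\Omega\overline{\Omega'})|^{-n/2}.$$

*Proof.* Since $\|I-(I+\Omega)^{-1}\|_2\le1/3$, the functions $\mathcal L_\Omega$ have a common square-integrable envelope. This gives holomorphy. A Gaussian integral gives $E_0(\mathcal L_\Omega\overline{\mathcal L_{\Omega'}})=\det(I-\Omega\overline{\Omega'})^{-n/2}$ for real matrices, and hence for complex ones by analytic continuation. Apply Cauchy–Schwarz to $F$ and $E_{v,\Omega}(v\mathcal L_\Omega)$. ∎

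**Lemma 5.** *(i) Let $g$ be holomorphic near the closed unit polydisc in one or two variables, and let $B,C_2\ge1$. Suppose $|g|\le e^{C_2B}$ on the polydisc and $|g|\le C_2$ at its real points. Then, on the polydisc of radius $1/B$, $|g|$ is bounded by a constant depending only on $C_2$.*

*(ii) For each integer $D\ge1$, there are probability measures $\pi_\pm$ on $[-\frac12,\frac12]^2$ and a number $\alpha\ge1/(2D^2)$ with the following property. Every holomorphic $g$ with $|g|\le1$ on the unit bidisc satisfies*
$$\Big|\int g\,d(\pi_+-\pi_-)-\alpha\,\partial_1\partial_2g(0,0)\Big|\le8\cdot2^{-D}.$$

*Proof.* (i) On the upper half-disc, the harmonic function $(2/\pi)\arg\{(1+x)/(1-x)\}$ equals 0 on the diameter and 1 on the arc, and it is at most $2|x|$. The maximum principle gives $\log|g(x)|\le\log C_2+2C_2B|x|$. The lower half-disc is symmetric. With two variables, apply this first with the second variable real, and then in the second variable.

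(ii) Bernstein's polynomial inequality gives $|P'(0)|\le2D\sup_{|x|\le1/2}|P(x)|$ for polynomials of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[-\frac12,\frac12]$, of total variation at most $2D$, with $\int P\,d\chi=P'(0)$ for these polynomials.

The measure $\chi\otimes\chi$ has total mass zero, so its positive and negative parts have a common mass $1/\alpha\le2D^2$. Normalize them to obtain $\pi_\pm$. For $i,j\le D$, the integral of $x^iy^j$ against $\pi_+-\pi_-$ is $\alpha I(i=j=1)$. All Taylor coefficients of $g$ have modulus at most one, so the remaining terms contribute at most $2\sum_{\max(i,j)>D}2^{-i-j}\le8\cdot2^{-D}$. ∎

### A.4 Proof of Theorem 2

A WCR estimator uses at most $n\min(K,m)$ i.i.d. observations, chosen independently of their values. The first term is therefore the classical lower bound for an $s$-dimensional Gaussian linear model.

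The idea for the second term is as follows. The variance of one fit is at most $K$ times that of the average, so $ET$ must vary slowly with the parameters. The average is also a statistic of only $N=nm$ observations, so $ET$ must be nearly flat in the parameters of a randomly placed null covariate. Each weak covariate then contributes a small bias, and we make these biases add up.

Fix a WCR estimator, and let $R$ be the larger of $p^{-4}$ and its maximal risk. Since $B\le2n\log p$ and $p\ge n^3$, the second term of the theorem exceeds $p^{-4}$. It thus suffices to bound $R$ from below, and we may assume that $R$ is less than a small constant.

**Step 1: The variance of one fit.** Let $K_*=\min(K,m^n)$ and $U=E(T\mid\text{data})$. Then
$$E\bar T_d^2=EU_d^2+E(T_d-U_d)^2/K\ge ET_d^2/K.$$
Also, $U$ is the mean of $T(z)$ over the $m^n$ index vectors $z$. Each $E\{T_d(z)T_d(z')\}$ is nonnegative, being the second moment of the conditional mean given the shared observations. Hence $EU_d^2\ge m^{-n}ET_d^2$. With (2), we obtain
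$$E_0T_d^2\le K_*E_0\bar T_d^2\le K_*(\tau_d+\sqrt R)^2.\tag{8}$$

Put $\tau_*=100\sqrt{R/s}$. Either at least $p/2$ coordinates have $\tau_d>\tau_*$, or at least $p/2$ have $\tau_d\le\tau_*$. Within such a set, fix $s$ disjoint blocks of size $p'=\lfloor p/(2s)\rfloor$. If two independent draws each pick one uniform coordinate per block, their number $Q$ of coincidences satisfies
$$Ee^Q\le(1+e/p')^s\le C.\tag{9}$$

**Step 2: Large thresholds.** Suppose $\tau_d>\tau_*$ on the blocks. Let $u$ have one uniformly placed entry $\pm1$, with a uniform sign, in each block. For $|x|\le x_0=1/(10\sqrt n)$, take $\Sigma=I$, $\operatorname{Var}Y=1$ and $\beta^*=xu$. Define
$$g(x)=E_u\,\frac1s\sum_{d:\,u_d\ne0}\frac{u_dE_{xu}T_d-x}{\tau_d}.$$
Then $g(0)=0$ by symmetry. For real $x$, (2) and Cauchy–Schwarz give $|g(x)|\le1+\sqrt{R/s}/\tau_*\le2$.

For complex $x$, the determinant factor in Lemma 4 is $(1-|x|^2u^Tu')^{-n}\le e^Q$. By (8), (9) and $\tau_*\ge p^{-3}$, we get $|g(x)|\le e^{CB}$. Lemma 5(i) and the Schwarz lemma now give $|g(x)|\le CB|x|/x_0$ for $|x|\le x_0/B$.

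Let $x_1=10\sqrt{R/s}$, and suppose $x_1\le x_0/B$. At $\beta^*=x_1u$, the expected number of support coordinates with $u_d\hat\beta_d\le0$ is at most $R/x_1^2=s/100$. On those coordinates $u_d\bar T_d\ge-\tau_d-|\hat\beta_d-\beta_d^*|$, and on the others $u_d\bar T_d\ge\tau_d$. Thus $g(x_1)\ge0.98-0.01-0.1>1/2$.

Whether or not $x_1\le x_0/B$, we conclude that $x_1\ge cx_0/B$. This gives $R\ge c\delta/B^2$, which implies the claim.

**Step 3: A family for small thresholds.** Now suppose $\tau_d\le\tau_*$ on the blocks, and let $r=\lfloor s/2\rfloor$. Draw $a_l$ uniformly from block $l$, for $l=1,\dots,r$. Independently, let $v$ have one uniformly placed entry $r^{-1/2}$ in each of the next $r$ blocks.

For $\theta,\zeta\in\mathbb R^r$, let $(X,Y)\sim N(0,I+\Omega)$, where
$$\Omega=\sum_{l=1}^r\big\{e_{a_l}(\theta_le_Y+\zeta_lv)^T+(\theta_le_Y+\zeta_lv)e_{a_l}^T\big\}.$$
Here $e_a$ and $e_Y$ are the coordinate vectors of $X_a$ and $Y$. Put
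$$\theta_*=\frac1{10}\sqrt{\frac B{n\log p}},\qquad\zeta_*=\frac{\sqrt\delta}{10},\qquad t_\theta=\frac{\theta_*}B,\qquad t_\zeta=\zeta_*\min\Big(\frac1B,\frac1{\sqrt s}\Big).$$
We only use parameters for which one pair satisfies $|\theta_l|\le\theta_*$ and $|\zeta_l|\le\zeta_*$, while all other pairs satisfy $|\theta_j|\le t_\theta$ and $|\zeta_j|\le t_\zeta$. Then $\|\theta\|_2^2\le0.03$, $\|\zeta\|_2^2\le0.02\delta$ and $\|\Omega\|_2<1/4$, for complex values as well.

For real parameters, the normal equations show that $\beta^*$ is supported on the $a_l$ and the support of $v$, that the law belongs to $\mathcal G_m$, and that
$$v^T\beta^*=-\frac{\theta^T\zeta}{1-\zeta^T\zeta}.\tag{10}$$
By (2), $\|v^T(\bar T-\beta^*)\|_{L^2}\le\sqrt R+\sqrt r\,\tau_*\le\Lambda$, where $\Lambda=101\sqrt R$. Hence the averaged bias
$$G(\theta,\zeta)=E_{a,v}\,v^T(ET-\beta^*)$$
satisfies $|G|\le\Lambda$ at real parameters. In the next two steps, we fix $l$ and real values of the other pairs, and view $G$ as a function of $(\theta_l,\zeta_l)$.

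**Step 4: $G$ varies slowly.** Let $(a',v')$ be an independent copy of $(a,v)$. Put $\omega=v^Tv'$ and
$$\Gamma=\sum_{j:\,a_j=a_j'}(\theta_j,\zeta_j)^T(\bar\theta_j,\bar\zeta_j).$$
This is a Hermitian positive semidefinite $2\times2$ matrix. The product $\Omega\overline{\Omega'}$ has one diagonal block on the first $r$ coordinate blocks and another on the remaining coordinates. Applying $\det(I-PP')=\det(I-P'P)$ to each gives
$$\det(I-\Omega\overline{\Omega'})=\det\{I_2-\Gamma\operatorname{diag}(1,\omega)\}^2=\{1-\Gamma_{11}-\omega(\Gamma_{22}-\det\Gamma)\}^2.$$
Since $0\le\det\Gamma\le\Gamma_{22}$, the determinant factor in Lemma 4 is at most
$$\exp\{2n(\Gamma_{11}+\omega\Gamma_{22})\}\le e^{B+Q}.$$
Here $Q$ counts coincidences in the $2r$ blocks. We used $2n\theta_*^2\le B$, $2nt_\theta^2\le1$ and $2n\|\zeta\|_2^2/r\le1$.

Apply Lemma 4 to the restriction of $T$ to the blocks. By (8)–(10), $G$ is holomorphic and $|G|\le e^{CB}$ for complex $|\theta_l|\le\theta_*$ and $|\zeta_l|\le\zeta_*$. Lemma 5(i) yields
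$$|G|\le C\quad\text{for complex }|\theta_l|\le t_\theta,\ |\zeta_l|\le t_\zeta.\tag{11}$$

**Step 5: The mixed derivative at zero.** Condition on $v$ and on $a_j$ for $j\ne l$. At $\theta_l=\zeta_l=0$, the law $P^\circ$ of the data and its coefficient vector $\beta^\circ$ do not depend on $a_l$. Under $P^\circ$, the columns in block $l$ are independent standard normal vectors, independent of all other columns.

For $a_l=a$, let $D_a$ be the derivative $\partial_{\theta_l}\partial_{\zeta_l}$ at zero of the likelihood ratio of all $N$ observations with respect to $P^\circ$. This ratio involves no other column of block $l$. It has conditional mean one given the columns outside the block, because their law does not change. The $D_a$ are therefore centered and uncorrelated.

By the product rule, $D_a=\sum_{i\ne j}A_iA_j'+\sum_iA_i''$. Here $A_i$, $A_i'$ and $A_i''$ are the two first derivatives and the mixed derivative of the ratio for observation $i$. They are centered, and they have bounded second moments because the covariance matrix has spectrum in $[3/4,5/4]$. Thus $\|D_a\|_{L^2}\le CN$, and the block average $\bar D$ satisfies
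$$\|\bar D\|_{L^2}\le CN/\sqrt{p'}\le CN\sqrt{s/p}\le C,$$
where we used $p\ge N^3$.

Since $ET=EU$ at every parameter value,
$$\big|\partial_{\theta_l}\partial_{\zeta_l}E_{a_l}(v^TET)\big|_{(0,0)}=|E^\circ\{v^T(U-\beta^\circ)\bar D\}|\le C\Lambda\le\tfrac12.$$
By (10), the same derivative of $-v^T\beta^*$ equals $1/(1-\sum_{j\ne l}\zeta_j^2)\ge1$. Therefore
$$\partial_{\theta_l}\partial_{\zeta_l}G(0,0)\ge\tfrac12,\tag{12}$$
whatever the values of the other pairs.

**Step 6: The biases add up.** Take $D=\lceil10\log p\rceil$ in Lemma 5(ii). Draw the pairs $(\theta_j/t_\theta,\zeta_j/t_\zeta)$ independently from $\pi_-$, and then change their laws to $\pi_+$ one at a time. By (11) and (12), each change increases the mean of $G$ by at least
$$\frac{t_\theta t_\zeta}{4D^2}-C2^{-D}\ge\frac{t_\theta t_\zeta}{8D^2},$$
since $t_\theta t_\zeta\ge p^{-2}$ and $2^{-D}\le p^{-6}$. The total increase is at most $2\Lambda$. Hence $\Lambda\ge rt_\theta t_\zeta/(16D^2)$, that is,
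$$R\ge\frac c{(\log p)^5}\,\frac{\delta^2}B\,\min\Big(1,\frac s{B^2}\Big).$$
This completes the proof. ∎

### A.5 Proof of Theorem 3

The model $\mathcal G_m$ satisfies (A1)–(A3) with an absolute constant $L$ and $\rho=\nu=C/m$.

(i) In the stated range, $1/s+\delta\le C/\log2K$ and $B\approx\log 2K$ or smaller. The upper bound follows from Theorem 1. The lower bound follows from Theorem 2, whose right side decreases in $B$.

(ii) For the stated $K$, each of $1/\log2K$, $1/s$ and $\delta$ is at most $1/(m\delta)$. Theorem 1 therefore gives $R^*(K)\lessapprox\delta/m$. Conversely, $K\gtrapprox m$ follows from the first term in Theorem 2. Either $\log K\ge m\delta$, or part (i) applies and gives $\delta^2/\log2K\lessapprox\delta/m$.

(iii) Insert $B\le2n\log p$ into Theorem 2. ∎

### A.6 Proof of Theorem 4

Take $\Sigma=I$, $\sigma=1$ and $\theta=(\epsilon/4)\sqrt{\log p/n}$. Place one coefficient $\theta$ uniformly in each of $s$ blocks of size $p'=\lfloor p/s\rfloor$.

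Fix one block and the locations in all other blocks. Let $P_a$ be the law of a resample when this block's coefficient is at $a$, and let $P_0$ be the law when it is removed. For $\gamma=4/\epsilon$ we have $\gamma^2\theta^2=\log p/n\le1/2$, so
$$E_{P_0}(dP_a/dP_0)^\gamma=\{1-\gamma(\gamma-1)\theta^2\}^{-n/2}\le p.$$
Also $\sum_aP_0(T_a\ne0)\le k$. By the inequalities of Hölder and Jensen,
$$\frac1{p'}\sum_aP_a(T_a\ne0)\le p^{1/\gamma}(k/p')^{1-1/\gamma}\le2ks\,p^{-1+\epsilon/2}.$$
A union bound over the $K$ resamples shows that each true variable is selected at least once with probability at most $2p^{-\epsilon/2}$, on average over the locations. Some fixed choice of locations therefore satisfies the first claim. A variable that is never selected has $\hat\beta_d=0$ and contributes $\theta^2$ to the loss. ∎
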